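# The Power of the State, by a Union Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Naor and Vadhan (FOCS 2012) showed that a stateless differentially private mechanism can give useful answers to only about $n^2$ counting queries on a database of $n$ rows. They analyze a reidentification attack by list-decoding the long code, combining Fourier analysis of the mechanism with a concentration bound for its answers.**

**We give a simpler proof. We decode the queries themselves as a random code, and a single union bound, in which the mechanism does not appear, replaces both of those steps. The same proof removes the logarithmic factor from the impossibility result and covers all mechanisms that give the analysts perfect privacy.**

***Keywords*—differential privacy; list decoding; random codes**

## I. Introduction

Differential privacy [2] lets a curator answer statistical questions about a database while protecting each individual in it. With independent noise, the curator can answer almost $n^2$ counting queries on $n$ rows. With noise that is coordinated across queries, it can answer exponentially many [3], [4]. Coordination has a price, however: the answer given to one analyst may reveal what another has asked.

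Dwork, Naor and Vadhan [1] identified this concern and proved that coordination is unavoidable. Their separation theorem [1, Theorem II.7] concerns *stateless* mechanisms, whose answers may share randomness but may not depend on the other queries. It gives an efficient adversary that knows all but one row of the database, asks $O(n^2\log|\mathcal U|)$ queries over the data universe $\mathcal U$, and learns more about the missing row than differential privacy permits. This theorem is our subject. (Their paper also constructs a stateful mechanism that protects the analysts, which we do not revisit.)

### A. Our Results

*A Simpler Proof:* The attack of [1] scores each candidate for the missing row by its correlation with the answers, and assigns it a probability of roughly the square of its score. A telescoping sum shows that the missing row scores well on average. The remaining task is to show that the assigned probabilities add up to at most 1.

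In [1] this is done by studying the mechanism. Its coins are fixed, and its answers are averaged into a function on a Boolean cube. The expected scores are identified with Fourier coefficients of this function and bounded by Parseval's identity. The answers are independent under the conditioning, so Chernoff and union bounds carry the estimate from the expected scores to the observed ones. Small universes are handled by a different adversary.

We observe that nothing about the mechanism is needed for this task. Round the $t$ answers to bits, and represent the adversary's distribution by a list of $L\approx t/\log|\mathcal U|$ candidates, with repetitions. There are $2^t$ answer strings and at most $2^t$ lists, and a given string supports a given list with probability at most $e^{-2t}$. Since $4<e^2$, a union bound finishes the argument. There is no Fourier analysis, no conditioning on the mechanism's coins, no comparison of observed and expected scores, and no case distinction. The only result we quote is the tail bound for fair coin tosses.

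*What Else the Proof Gives:* Privacy already fails at $\omega(n^2)$ queries, with no logarithmic factor. Moreover, we use statelessness only through the *mean* of each answer. The theorem therefore extends to perfect privacy for the analysts, which is a weaker requirement than statelessness [1, footnote 3].

*The Dependence on Accuracy:* For expected error $1-\gamma$, the statement in [1] asks for $t\ge cn^2\log|\mathcal U|$, while its proof (see Claim II.9 there) uses $t\ge c(n/\gamma)^2\log|\mathcal U|$. For constant $\gamma$ these differ only in the value of $c$. We prove the reidentification bound under the latter hypothesis, and show that it is false with a universal $c$ under the former. The impossibility of differential privacy holds exactly as printed in [1], and follows from our theorem.

*Additional Related Work:* The queries, the squared-correlation weights, the telescoping argument (Claim II.6) and Proposition II.4 are from [1]. We prove all that we use. Our contribution is the decoder and its analysis.

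A union bound over received words and lists is the classical way to show that random codes are list-decodable [5], [6]; we apply it to lists with repetitions. Guruswami, Håstad, Sudan and Zuckerman [7] bound sums of large squared correlations for the inner codes of a concatenation scheme, and Claim II.7 is a statement of that kind. Expressing confidence by integer multiplicities is familiar from the decoder of Koetter and Vardy [8].

Following [1], Ullman [9] proved a computational analogue of the separation, and Hsu, Roth and Ullman [10] gave mechanisms that protect an analyst against coalitions. Recently, Cohen *et al.* [11] adapted the attack of [1] to show that approximate many-to-one analyst privacy forces error $\Omega(n^{-1/4})$. Their hypothesis and their conclusion are both weaker than those of the separation theorem, which excludes even constant error.

## II. The Limits of Stateless Mechanisms

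In this section we recall the model of [1] and prove the separation theorem.

### A. Model and Definitions

Let $\mathcal U$ be a universe of size $N\ge2$. A database is a subset $x\subseteq\mathcal U$. A *counting query* is a predicate $q:\mathcal U\to\{\pm1\}$, whose value on a nonempty database is $q(x)=\frac1{|x|}\sum_{w\in x}q(w)$. A *mechanism* $M$ takes a database, queries $q_1,\dots,q_t$ and coins $r$, and returns answers $y=(y_1,\dots,y_t)\in[-1,1]^t$. Throughout, $1\le n\le N$ and $0<\gamma\le1$, and logarithms are to base 2.

**Definition II.1.** $M$ is $(\varepsilon,\delta)$-*differentially private* if, whenever $|x\,\Delta\,x'|\le1$, all queries $q_1,\dots,q_t$ and all events $S$ satisfy
$$\Pr[M(x,q_1,\dots,q_t)\in S]\le e^\varepsilon\Pr[M(x',q_1,\dots,q_t)\in S]+\delta .$$

**Definition II.2.** $M$ is *stateless* if each answer has the form $y_j=M_j(x,q_j;r)$. It has *expected error at most* $1-\gamma$ if $\mathrm E|y_j-q_j(x)|\le1-\gamma$ for every database $x$ of size $n$, all queries, and every $j$.

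We need just one consequence of Definition II.2. The mean of $y_j$ is a function $\mu_j(x,q_j)$ of the database and the $j$th query alone, and for $|x|=n$,
$$\mu_j(x,q)\ge\gamma\ \text{ if }q(x)=1,\qquad \mu_j(x,q)\le-\gamma\ \text{ if }q(x)=-1.\tag{1}$$

**Definition II.3.** In the *totally informed reidentification game*, a database $x$ of size $n$ and a row $\xi\in x$ are drawn uniformly. The adversary sees $\xi^c=x\setminus\{\xi\}$ and submits $t$ queries. After receiving the answers of $M$ on $x$, it outputs a probability distribution $p$ on $\mathcal U$. Its *payoff* is $\sqrt{p(\xi)}$.

**Proposition II.4.** *Against an $(\varepsilon,\delta)$-differentially private mechanism, every adversary has expected payoff at most $e^\varepsilon/\sqrt{N-n+1}+\delta$.*

*Proof:* Once $x$, $\xi$ and the adversary's coins are fixed, the payoff is a function $f(y)\in[0,1]$. Apply Definition II.1 to the events $\{f>s\}$ and integrate over $s\in[0,1]$. This bounds the expected payoff by $e^\varepsilon\rho+\delta$, where $\rho$ is the expected payoff when $M$ is run on $\xi^c$. In that experiment, given $\xi^c$ and $p$, the row $\xi$ is uniform over $N-n+1$ elements. Hence $\rho^2\le\mathrm E[p(\xi)]\le1/(N-n+1)$. ∎

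### B. The Separation by a Union Bound

**Theorem II.5.** *Let $M$ be a stateless mechanism that answers $t$ counting queries with expected error at most $1-\gamma$.*

1. *If $t\ge37(n/\gamma)^2\log N$, then an adversary running in time $\mathrm{poly}(n,t,N)$ has expected payoff at least $\gamma/(4n)$ in the totally informed reidentification game.*
2. *If $\gamma=\Omega(1)$, $N=\omega(n^2)$, $\varepsilon=O(1)$, $\delta=o(1/n)$ and $t=\omega(n^2)$, then $M$ is not $(\varepsilon,\delta)$-differentially private for large $n$. In particular, this applies when $t\ge n^2\log N$.*

*Proof:* The adversary uses a list size $L$, which may be any integer such that
$$1\le L\le t\quad\text{and}\quad\mathcal U\text{ has at most }2^t\text{ multisets of size }L.\tag{2}$$
It acts as follows.

1. Pick $k\in\{0,\dots,n-1\}$ uniformly, and then a uniform subset $K\subseteq\xi^c$ of size $k$.
2. Give each *candidate* $w\in\mathcal U\setminus\xi^c$ an independent uniform codeword $v_w\in\{\pm1\}^t$. For $j=1,\dots,t$, ask the query $q_j$ that equals $+1$ on $K$, equals $-1$ on $\xi^c\setminus K$, and equals $v_w(j)$ on each candidate $w$.
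3. Round each answer $y_j$ to a random sign $b_j$ with mean $y_j$.
4. For $z\in\{\pm1\}^t$, define the *score* and the *multiplicity* of a candidate by
$$c_z(w)=\frac1t\sum_{j=1}^t z_jv_w(j),\qquad m_z(w)=\Big\lfloor\frac L4\max\{c_z(w),0\}^2\Big\rfloor .$$
Form a list with $m_b(w)$ copies of each candidate $w$. Pad or truncate it arbitrarily to length $L$, and let $p$ be the distribution of a uniformly chosen entry.

This takes time $\mathrm{poly}(n,t,N)$. We show that the missing row has a good expected score, and that the list is rarely truncated.

**Claim II.6.** $\mathrm E[c_b(\xi)]\ge\gamma/n$.

*Proof:* Fix $j$ and condition on $x$. Let $a_i$ be the average of $\mu_j(x,q)$ over all predicates $q$ that equal $+1$ on exactly $i$ rows of $x$. By (1), $a_n-a_0\ge2\gamma$.

The sign $v_\xi(j)$ is uniform and independent of $(\xi,k,K)$. Condition on this sign and on $k$. The rows of $x$ where $q_j=+1$ form the set $K\cup\{\xi\}$ if the sign is $+1$, and the set $K$ otherwise. By symmetry, either set is uniform among the subsets of $x$ of its size. Outside $x$, the values of $q_j$ are uniform and independent of this set. So the conditional mean of $y_j$, and hence of $b_j$, is $a_{k+1}$ in the first case and $a_k$ in the second. Therefore
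$$\mathrm E[\,b_jv_\xi(j)\mid x\,]=\frac1n\sum_{k=0}^{n-1}\frac{a_{k+1}-a_k}2=\frac{a_n-a_0}{2n}\ge\frac\gamma n .$$
Now average over $j$ and $x$. ∎

The next claim concerns only the codewords. It uses Hoeffding's inequality [12]: for $u\ge0$, the average of $t$ independent uniform signs is at least $u$ with probability at most $e^{-tu^2/2}$.

**Claim II.7.** *With probability at least $1-(4/e^2)^t$, every $z\in\{\pm1\}^t$ satisfies $\sum_wm_z(w)<L$.*

*Proof:* Condition on $\xi^c$. If the inequality fails for $z$, then some multiset of exactly $L$ candidates has multiplicities $\ell(w)\le m_z(w)$ for all $w$. Fix a string $z$ and a multiset $\ell$ of size $L$. When $\ell(w)\ge1$, the event $m_z(w)\ge\ell(w)$ requires $c_z(w)\ge2\sqrt{\ell(w)/L}$. The codewords are independent, so
$$\Pr[\,m_z(w)\ge\ell(w)\text{ for all }w\,]\le\prod_we^{-2t\ell(w)/L}=e^{-2t}.$$
By (2), there are at most $2^t\cdot2^t$ pairs $(z,\ell)$. ∎

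If the list is not truncated, then $p(\xi)+1/L\ge\max\{c_b(\xi),0\}^2/4$, and so $\sqrt{p(\xi)}\ge c_b(\xi)/2-1/\sqrt L$. If it is truncated, we still have $\sqrt{p(\xi)}\ge0\ge c_b(\xi)/2-1/2$. Claim II.7 covers $z=b$ however the answers were produced, so truncation has probability at most $(4/e^2)^t\le2^{-t/2}\le1/\sqrt L$. With Claim II.6, this gives
$$\mathrm E\big[\sqrt{p(\xi)}\big]\ \ge\ \frac\gamma{2n}-\frac3{2\sqrt L}.\tag{3}$$

It remains to choose $L$. The number of multisets in (2) is $\binom{N+L-1}{L}\le\min\{N^L,2^{N+L}\}$.

For Part 1, take $L=\lfloor t/\log N\rfloor$. Then (2) holds and $L\ge36(n/\gamma)^2$, so the right side of (3) is at least $\gamma/(4n)$.

For Part 2, take $L=\lfloor t/2\rfloor$ and restrict $M$ to a subuniverse of size $\min\{N,L\}=\omega(n^2)$, extending every query by $+1$ outside it. This preserves statelessness, accuracy and privacy, and it makes (2) hold. The expected payoff is then $\Omega(1/n)$ by (3), whereas privacy would make it $o(1/n)$ by Proposition II.4. ∎

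### C. Remarks and Extensions

The proof is complete; the following remarks concern its scope.

*Perfect Privacy for the Analysts:* Suppose that changing one query never changes the joint distribution of the other answers. Changing the queries other than $q_j$ one at a time shows that the mean of $y_j$ depends only on $x$ and $q_j$. Expected error at most $1-\gamma$ then gives (1), which is all we used. So Theorem II.5 holds for these mechanisms too, even if they keep state and see all the queries before answering.

*The Factor $\gamma^{-2}$ Is Necessary in Part 1:* Let $\gamma\le1/4$. Answer each query independently as follows: if its true value is $a$, return $0$ with probability $1/2$ and $\pm1$ with probability $(1\pm2\gamma a)/4$. This mechanism is stateless, and its expected error is $(1+|a|)/2-\gamma a^2\le1-\gamma$.

Fix $\xi^c$ and the coins of any adversary, and put $N'=N-n+1$. Let $P_w$ be the distribution of the answers when $\xi=w$. Let $P_*$ be their distribution when the term $q_j(\xi)/n$ is dropped from each true value. In each coordinate, $P_w$ and $P_*$ agree at $0$ and differ by $\gamma/(2n)$ at each of $\pm1$, where $P_*$ has mass at least $1/8$. Thus
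$$\sum_y\frac{P_w(y)^2}{P_*(y)}\le\Big(1+\frac{4\gamma^2}{n^2}\Big)^t\le e^{4t\gamma^2/n^2}.$$
Let $p_y$ be the adversary's output on answers $y$. Since $\sum_{w,y}P_*(y)p_y(w)\le1$, the Cauchy–Schwarz inequality bounds the expected payoff by
$$\frac1{N'}\sum_{w,y}P_w(y)\sqrt{p_y(w)}\le\frac1{N'}\Big(\sum_{w,y}\frac{P_w(y)^2}{P_*(y)}\Big)^{1/2}\le\frac{e^{2t\gamma^2/n^2}}{\sqrt{N'}} .$$
Given any constant $c$, fix $n$ and a $\gamma$ with $4c\gamma^2<\ln2$, and take $t=\lceil cn^2\log N\rceil$. The bound tends to $0$ as $N\to\infty$, while $\gamma/n$ stays fixed. Hence no universal $c$ yields payoff $\Omega(\gamma/n)$ from $cn^2\log N$ queries.

## III. Open Problems

*Faster Decoding:* A remark in [1] describes how to attack stateless mechanisms in time $\mathrm{poly}(n,\log N)$, using succinct queries and the Goldreich–Levin algorithm. Our decoder, like the one in their theorem, examines every candidate. Can $O((n/\gamma)^2\log N)$ succinct queries be decoded in time $\mathrm{poly}(n/\gamma,\log N)$ assuming only (1)?

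*Nearly Perfect Analyst Privacy:* For sufficiently many queries, perfect analyst privacy rules out nontrivial accuracy. With a constant privacy parameter, many-to-one analyst privacy has optimal error $n^{-1/4}$ up to logarithmic factors [1], [11]. What is the exact tradeoff as that parameter tends to zero?
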